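# How Fast Must Misspecification Vanish? Sharp Rates under Slow Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frick, Iijima, and Ishii show that when signals become uninformative as beliefs grow confident, an arbitrarily small permanent misperception can destroy learning. We determine how far this extends to misperceptions that die out. We study binary-signal environments with finitely many ordered states, in which informativeness is comparable to a power of residual doubt. In our social learning application, suppose the true state is not the highest and the bias is upward and asymptotic to a multiple of $t^{-b}$. Then the truth is learned almost surely if $b>1/2$, with probability strictly between zero and one if $1/3<b<1/2$, and with probability zero if $b\le 1/3$. With two states, beliefs converge almost surely to the wrong state if and only if $b\le 1/4$.

We then let agents correct their model. Each observation is interpreted, once and for all, using an estimate of the misperceived parameter from an independent survey of size $\kappa t^a$. With two states, social learning succeeds at all states if and only if $a>2/3$. With three or more states, a linear sample is necessary. If $a=1$, a large $\kappa$ suffices, but for small $\kappa$ every non-extreme state is the long-run belief with positive probability, whatever the truth.

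## 1 Introduction

### 1.1 Motivation and overview

In many learning problems, confidence reduces the flow of information. Consumers who are nearly sure of a product's quality barely respond to their private signals, and a decision maker who is nearly sure of her ability buys little feedback. Frick, Iijima, and Ishii (2020a, henceforth FII) show that this makes learning fragile. If agents slightly underestimate others' taste for the product, or the base rate of good news, then beliefs converge almost surely to the highest state, regardless of the truth.

The misperception in that result is small but permanent. As FII note in their Remark 3, agents might eventually notice it. Moreover, taste distributions and base rates can be measured, and measurement errors shrink as data accumulate. It is therefore natural to ask whether fragility survives when the agents' model is correct in the limit, and if so, how much measurement removes it. When signals are uniformly informative, any error that tends to zero is harmless. In FII's environments, the error and the information vanish together, and the speed of the latter is endogenous.

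This paper finds the critical rates. Section 3 sets up a binary-signal model that covers versions of both of FII's fragile applications. For concreteness, we describe the results for social learning.

Theorem 1 bounds how far the fragility result can be strengthened. A bias that is eventually below a small multiple of $t^{-1/2}$ cannot prevent learning. A bias of order $t^{-b}$ with $b>1/3$ leaves a positive probability of learning the truth. If $b>1/4$, no wrong point-mass belief is globally stable.

Theorem 2 shows that none of these exponents can be lowered. In particular, with two states, FII's conclusion extends to a one-sided bias of order $t^{-b}$ exactly when $b\le 1/4$.

Our main result, Theorem 3, is a lower bound on the data needed to restore learning. Agents know the shape of the taste distribution and estimate only its mean, from a random survey of size $\kappa t^a$. They use the current estimate to interpret the current action and do not revisit earlier inferences. The resulting error has no systematic direction and changes sign infinitely often. With two states, learning succeeds at all states if and only if $a>2/3$. With three or more states, no $a<1$ suffices. Even a survey whose size is a fixed fraction of the number of observed actions fails when that fraction is small.

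The failure at linear sample sizes has a different source from FII's. Under a permanent bias in their social learning model, point masses on non-extreme states are generically unstable. Here, these beliefs become traps. Near a belief that is too high, upward errors keep the next higher state in contention. This keeps actions informative and produces evidence against the truth. Downward errors remove that doubt and so cut off the information that could undo the damage.

### 1.2 Related literature

The closest work is FII and its published version (Frick, Iijima, and Ishii, 2023), which calls these environments "slow." We use their applications and their observation that powers of posterior odds are supermartingales where one state predicts sufficiently better than another. Their environments are constant over time. So are the misperceptions in the robustness results of Bohren and Hauser (2021), the fragility result of Frick, Iijima, and Ishii (2020b), and the analysis of misperceived signal quality by Arieli et al. (2023). We are not aware of earlier critical decay rates, or of sample-size bounds for repairing slow learning.

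That social learning slows itself down goes back to Vives (1993). Estimates can also be inconsistent when the data generated by one's own decisions stop varying, as in Lai and Robbins (1982) and, for correctly specified Bayesians, Kaji, Kandori, and Yamamoto (2026). In our model the nuisance parameter is estimated consistently from outside data, and the state is still mislearned. Jackson, Malladi, and McAdams (2026) show that uncertainty about a nuisance parameter can preclude learning from long chains of messages.

On the technical side, a square-summable bias can be handled by absolute continuity (Kabanov, Liptser, and Shiryaev, 1977). All critical cases below lie outside that range. Walks with vanishing time-dependent drift are studied by Menshikov and Volkov (2008). Our exponent $1/3$ parallels the recurrence criterion of Dembo, Huang, and Sidoravicius (2014) for growing three-dimensional domains.

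## 2 Illustrative examples

Both examples specialize models in FII and let the misperception vary with time. The states are real numbers $\omega_1<\dots<\omega_N$.

**Example 1 (Sequential social learning).** Agent $t$ observes all earlier actions, her type $\theta_t$, and a private signal $s_t$. She then adopts a product ($z_t=1$), with payoff $\theta_t+\omega$, or declines it ($z_t=0$), with payoff zero.

Signals are conditionally i.i.d., with positive densities $\phi_i$ in state $\omega_i$ that satisfy the strict monotone likelihood ratio property. We assume $\int(\phi_l/\phi_k)^2\phi_i<\infty$ for all $i,k,l$, which covers Gaussian signals and bounded likelihood ratios. Types are i.i.d. and independent of signals. Their cdf $F$ has a positive $C^1$ density $f$ on $\mathbb R$ and a finite fourth moment.

Everyone interprets the action of agent $t$ as if her type had cdf $F(\cdot+\xi_t)$. Thus $\xi_t$, which lies in a fixed compact interval, is the amount by which the mean type is underestimated. ▲

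**Example 2 (Costly information acquisition).** States lie in $(0,1)$. An agent who chooses precision $\gamma\in[0,\bar\gamma]$ receives good news with probability $q+\gamma\omega$. In period $t$ she takes the base rate to be $q-\xi_t$. True and perceived base rates lie in a compact subinterval of $(0,1-\bar\gamma)$.

She myopically maximizes the expected value $v$ of her next belief minus the cost $\gamma^r$. Here $r>2$, and $v$ is $C^2$ with a positive-definite Hessian. ▲

## 3 Model

### 3.1 Setup

We label the states $1,\dots,N$, where $N\ge2$, and write $m$ for the true state and $\delta_i$ for the point mass on $i$. States $2,\dots,N-1$ are ***interior***.

In each period $t=1,2,\dots$ there is a belief $\mu_t$, and the prior $\mu_1$ has full support. A signal $z_t\in\{0,1\}$ equals 1 with true probability $P_t(\mu_t)$. The belief is updated by Bayes' rule, using the perceived probability $\hat P_t(\mu_t|i)$ of $z_t=1$ in state $i$.

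Let $d(\mu):=1-\max_i\mu(i)$ denote residual doubt. For a fixed $\alpha>0$, let $I(\mu):=d(\mu)^\alpha$.

**Assumption 1.** There are $\eta\in(0,1/3)$ and a real sequence $(\xi_t)$, called the ***bias***, such that for all $t$ and all full-support $\mu$:

1. $P_t(\mu)$ and all $\hat P_t(\mu|i)$ lie in $[\eta,1-\eta]$.
2. $\eta I(\mu)\le \hat P_t(\mu|i+1)-\hat P_t(\mu|i)\le I(\mu)/\eta$ for all $i<N$.
3. $P_t(\mu)-\hat P_t(\mu|m)=w_t(\mu)\,\xi_t$ for some $w_t(\mu)\in[\eta,1/\eta]$.

The second condition is a quantitative form of FII's non-identification at point-mass beliefs. By the third, a positive bias makes high signals more frequent than agents expect in the true state.

Our other assumption concerns beliefs at which state $k$ is very likely and a neighbor $l$ is its main rival. Let
$$B_{kl}(\sigma):=\{\mu:\ \mu(l)\le\sigma\mu(k)\text{ and }\mu(j)\le\sigma\mu(l)\text{ for all }j\ne k,l\}.$$

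**Assumption 2.** For each interior $k$, each $l\in\{k-1,k+1\}$, and each $j$, there is a constant $\beta_{klj}$ such that for all $t$, all $\sigma\in(0,1]$, and all full-support $\mu\in B_{kl}(\sigma)$,
$$\left|\frac{\hat P_t(\mu|j)-\hat P_t(\mu|k)}{\hat P_t(\mu|l)-\hat P_t(\mu|k)}-\beta_{klj}\right|\le\frac{\sigma}{\eta}.$$

This smoothness condition is vacuous when $N=2$ and is used only to construct interior traps. We maintain both assumptions throughout.

**Lemma 1.** *At every true state, Example 1 satisfies Assumptions 1–2 with $\alpha=1$, and Example 2 satisfies them with $\alpha=2/(r-2)$. The constant $\eta$ does not depend on the bias sequence.*

### 3.2 Learning outcomes and critical exponents

Following FII, $\delta_i$ is ***globally stable*** if $\mu_t\to\delta_i$ almost surely from every full-support prior. We say that ***learning is successful*** if $\delta_m$ is globally stable. Besides $1/2$, two exponents will matter:
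$$b_1:=\frac{\alpha}{2\alpha+1},\qquad b_2:=\frac{\alpha}{2\alpha+2}.$$
They equal $1/3$ and $1/4$ in Example 1, and $2/(r+2)$ and $1/r$ in Example 2.

## 4 Limits to fragility

Our first result places no restriction on the sign of the bias.

**Theorem 1.** *There is $c_0>0$, depending only on $(N,\alpha,\eta)$, such that for every true state and prior:*

1. *If $\limsup_T\frac{1}{\log T}\sum_{t<T}\xi_t^2<c_0$, then $\mu_t\to\delta_m$ almost surely.*
2. *If $\xi_t=O(t^{-b})$ for some $b>b_1$, then $\mu_t\to\delta_m$ with positive probability.*
3. *If $\xi_t=O(t^{-b})$ for some $b>b_2$, then with positive probability $\mu_t(m)\ge1/2$ infinitely often. In particular, no wrong point mass is globally stable.*

The first part rests on a speed limit. Beliefs can become confident only by absorbing information, so under a small bias the accumulated information $\sum_{t<T}I(\mu_t)^2$ is at least of order $\log T$. This outweighs the bias.

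For the other parts, fix $p<1$ close to one. The $p$th power of the odds against the truth is a supermartingale wherever $I(\mu_t)$ is large relative to $|\xi_t|$. In FII's terminology, the truth $p$-dominates at such beliefs. Dominance can fail only within a distance of order $h_t=|\xi_t|^{1/\alpha}$ from a point mass.

Near $\delta_m$, the odds against the truth then gain at most about $\xi_t^2h_t$ per period, which is summable if $b>b_1$. To reach the corresponding region around a wrong state, the odds must climb to about $1/h_t$. This costs another factor $h_t$, and $\xi_t^2h_t^2$ is summable if $b>b_2$.

## 5 Mislearning under vanishing misspecification

Each exponent in Theorem 1 is sharp.

**Theorem 2.** *Suppose $m<N$ and $t^b\xi_t\to\kappa$ for some $b,\kappa>0$. There is $\kappa_0$, depending only on $(N,\alpha,\eta)$, such that for every prior:*

1. *If $b_1<b<1/2$, then $\mu_t\to\delta_k$ with positive probability for every $k>m$. If $b=1/2$ and $\kappa>\kappa_0$, the same holds for every interior $k>m$.*
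2. *If $b\le b_1$, then $\mu_t\to\delta_m$ with probability zero.*
3. *If $b\le b_2$ and $N=2$, then $\mu_t\to\delta_2$ almost surely.*

Only the tail of the bias is restricted, so these failures occur with $\sup_t|\xi_t|$ arbitrarily small.

The claim about interior states follows from a result that allows the bias to change sign. Given a weight $\varrho>0$, define
$$G_t:=\sum_{s<t}(\xi_s^+-\varrho\,\xi_s^-),\qquad H_T:=\sum_{t\le T}\left(\frac{G_t^+}{t}\right)^2,$$
where $x^\pm:=\max\{\pm x,0\}$. Thus $H_T$ grows whenever past errors have been predominantly upward, and nothing is subtracted at other dates.

**Proposition 1 (Interior traps).** *There are $\varrho,C_0>0$, depending only on $(N,\alpha,\eta)$, with the following property. Suppose that for some $b\in(b_1,1/2]$,*
$$|\xi_t|\le t^{-b+o(1)},\qquad H_T\ge T^{1-2b-o(1)},\qquad \liminf_T\frac{H_T}{\log T}>C_0.\tag{1}$$
*Then for every prior and every interior $k>m$, we have $\mu_t\to\delta_k$ with positive probability.*

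To understand the trap, consider a belief near $\delta_k$ whose main rival is $k+1$, and let $x_t$ be the odds of $k+1$ against $k$. The log-likelihood of a signal is strictly concave in its predicted probability. Hence, when $x_t$ moves back and forth, every state outside $\{k,k+1\}$ loses ground, including the truth. The loss is proportional to the accumulated information.

Upward errors slow the decline of $x_t$ and force the accumulated information to be at least of order $H_T$. The truth benefits from a net decline in $x_t$. But $x_t$ can fall only polynomially, so this gain in log-odds is at most of order $\log T$. Under (1), the loss is larger. Finally, $b>b_1$ ensures that, with positive probability, $k+1$ never takes over.

## 6 Application: correcting the model with data

Suppose agents estimate the mean type in Example 1 by surveying types, or the base rate in Example 2 by observing zero-precision signals. They know a compact interval that contains the parameter in its interior. In period $t$ they use the average of the first
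$$n_t=\lceil\kappa t^a\rceil,\qquad a,\kappa>0,$$
survey draws, projected onto that interval.

In the general model, we correspondingly let $\xi_t$ be the average of the first $n_t$ terms of an i.i.d. sequence, projected onto a compact interval with zero in its interior. The terms have mean zero, variance $v_0>0$, and a finite fourth moment. Conditional on the survey, beliefs evolve as in Section 3, with the same $\alpha$ and $\eta$ for all realizations and true states.

**Theorem 3 (Sample size needed for learning).**

1. *If $N=2$, learning is successful at all states if and only if $a>2b_1$.*
2. *If $N\ge3$, there are $0<\underline\kappa\le\bar\kappa<\infty$, depending only on $(N,\alpha,\eta,v_0)$, such that:*
   - *(a) If $a>1$, or if $a=1$ and $\kappa>\bar\kappa$, learning is successful at all states.*
   - *(b) If $2b_1<a<1$, or if $a=1$ and $\kappa<\underline\kappa$, then for every true state, prior, and interior $k$, we have $\mu_t\to\delta_k$ with positive probability.*
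   - *(c) If $a\le2b_1$ and $m\in\{1,N\}$, then for every prior, $\mu_t\to\delta_m$ with probability zero.*

*All conclusions hold conditional on almost every realization of the survey.*

For social learning, $2b_1=2/3$. Adding a third state therefore raises the critical sample size from $t^{2/3}$ to $t$. The last sentence of the theorem shows that failure does not require an unusual survey.

The difference comes from the direction in which a belief can be doubted. At an extreme belief, all rivals lie on one side, and a sufficiently strong spell of errors toward that side revives doubt. With two states, this ensures that the wrong state is always abandoned eventually. At a wrong interior belief, the main rival can lie on the side away from the truth. Errors toward the truth then suppress that rival and reduce informativeness. Errors away from the truth dominate for a positive fraction of logarithmic time, which is enough for Proposition 1.

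**Remark 1 (Uniformly informative signals).** Suppose $I(\mu)$ in Assumption 1 were bounded away from zero. Then inequality (3) below would give successful learning whenever $\xi_t\to0$, and so for any $n_t\to\infty$. The sample-size requirement is entirely due to slow learning. ▲

## 7 Concluding remarks

The fragility of slow learning extends to agents whose model converges to the truth, even at the parametric rate. It does not extend to errors of smaller order than $t^{-1/2}$.

We leave three questions open. First, we do not identify the critical constants at $b=1/2$ and $a=1$. Second, for $N\ge3$ we show that a wrong point mass cannot be globally stable when $b>b_2$, but we prove the converse only for $N=2$. Third, our agents treat each estimate as exact when they use it. The lower bounds do not cover agents who reprocess the whole history after each new estimate, or who hold a joint prior over the state and the nuisance parameter.

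# Appendix: Proofs

## A Preliminaries

Let $\lambda:=1/\alpha$, so that $b_1=1/(2+\lambda)$ and $b_2=1/(2+2\lambda)$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $z_1,\dots,z_{t-1}$, and $\Delta X_t:=X_{t+1}-X_t$. We often omit the date, and abbreviate $P=P_t(\mu_t)$, $\pi_i=\hat P_t(\mu_t|i)$, and $I=I_t=I(\mu_t)$. Let
$$Q_T:=\sum_{t<T}I_t^2,\qquad \Xi_T:=\sum_{t<T}\xi_t^2.$$

Positive constants $c,C$ depend only on $(N,\alpha,\eta)$, and $\asymp$ denotes equality up to such factors. Primed constants $c',C'$ may also depend on the prior, the bias sequence, and auxiliary exponents, but never on dates. Unnumbered constants may change between occurrences.

We use the theorem of Robbins and Siegmund (1971). Suppose nonnegative adapted processes satisfy
$$\mathbb E_tX_{t+1}\le(1+a_t)X_t+e_t-f_t.$$
Then, almost surely on $\{\sum_t(a_t+e_t)<\infty\}$, $X_t$ converges and $\sum_tf_t<\infty$. If $a_t=0$ and $e_t$ is deterministic, we also have the maximal inequality
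$$\mathbb P_T\Big[\sup_{t\ge T}X_t\ge y\Big]\le\Big(X_T+\sum_{t\ge T}e_t\Big)\Big/y.$$
We apply both facts to stopped processes.

**Lemma 2.** *For $i\ne j$, let $R$ be the factor by which $\mu(i)/\mu(j)$ is multiplied in period $t$. Then $R\in[\eta,1/\eta]$ and $|R-1|\asymp I$. For $|p|\le1+\alpha$ and any probability $P$ of $z_t=1$, there are $w_1,w_2\in[c,C]$ with*
$$\mathbb E_tR^p=1+p\,\mathrm{sgn}(i-j)\,w_1I\,(P-\pi_j)-p(1-p)\,w_2I^2.\tag{2}$$

*Proof.* Bayes' rule gives
$$R-1=\frac{(\pi_i-\pi_j)(z_t-\pi_j)}{\pi_j(1-\pi_j)}.$$
Apply Assumption 1 and expand $R^p$ around 1 with a second-order Lagrange remainder. □

**Lemma 3.**

1. *$1/I_t\le C't$ along every history.*
2. *$\mathbb E[1/I_T]\le C'\big(\sqrt T+\sum_{t<T}|\xi_t|\big)$.*
3. *Almost surely, $\log T\le C(Q_T+\Xi_T)+O(1)$.*

*The same statements hold with $\xi\equiv0$ under any signal law with $P\in[\pi_1,\pi_N]$ at all histories.*

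*Proof.* Let $D:=\sum_{i\ne j}\mu(i)\mu(j)\in[d,2d]$ and $u:=D^{-\alpha}\asymp1/I$. Write $\bar\pi:=\sum_i\mu(i)\pi_i$. Each $\mu(i)$ is multiplied by $1+\rho_i\in[\eta,1/\eta]$, where
$$\rho_i=\frac{(\pi_i-\bar\pi)(z_t-\bar\pi)}{\bar\pi(1-\bar\pi)}.$$
Since $|P-\bar\pi|\le C(|\xi|+I)$, we have $|\rho_i|\le CI$ and $|\mathbb E_t\rho_i|\le CI(|\xi|+I)$. The factor multiplying $D$ is a weighted average of the products $(1+\rho_i)(1+\rho_j)$. A Taylor expansion therefore gives
$$|\Delta u|\le C,\qquad \mathbb E_t\Delta(u^2)\le C(1+u|\xi|).$$
The first bound proves part 1. By the second, $S:=\max_{t\le T}(\mathbb Eu_t^2)^{1/2}$ satisfies $S^2\le u_1^2+CT+CS\sum_{t<T}|\xi_t|$, which proves part 2.

Finally, $1+u|\xi|\le Cu^2(I^2+\xi^2)$. Hence $(t+u_t^2)e^{-C(Q_t+\Xi_t)}$ is a nonnegative supermartingale. It is almost surely bounded, which proves part 3. □

**Lemma 4.** *Suppose $\xi_t=O(t^{-b})$ with $b>b_1$. There are $p\in(0,1)$ and $\nu\in(0,\lambda/2)$ such that the following holds. Let $x=\mu(i)/\mu(j)$, where $i\neq j=m$ or $m<j<i$. Let $\tau$ be the first $t\ge T$ with $\mu_t(j)<1/2$. Then for all $y>0$,*
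$$\mathbb P_T\big[t^\nu x_t\ge y\text{ for some }t\in[T,\tau]\big]\le\frac{(T^\nu x_T)^p+o(1)}{y^p},$$
*where $o(1)$ is deterministic and vanishes as $T\to\infty$.*

*Proof.* We may assume $b\le1/2$. Let $\varepsilon_t:=t^{-b}$, and choose $p$ and $\nu$ with $b(2+p\lambda)-p\nu>1$. In either case, $\mathrm{sgn}(i-j)(P-\pi_j)\le C'\varepsilon$. By (2),
$$\mathbb E_t\Delta\big((t^\nu x_t)^p\big)\le(t^\nu x_t)^p\big(C'/t+C'\varepsilon I-c'I^2\big).$$
Since $1/t\le\varepsilon^2$, the right side is positive only if $I\le C'\varepsilon$. Before $\tau$, this implies $x\le2d\le C'\varepsilon^\lambda$. The drift is thus at most $C't^{p\nu}\varepsilon_t^{2+p\lambda}$, which is summable. Apply the maximal inequality. □

## B Proofs for Sections 3 and 4

### B.1 Proof of Lemma 1

*Example 1.* Let $y(\mu,s)$ be the posterior mean of the state after private signal $s$. Then
$$\hat P_t(\mu|i)=\int\big[1-F(\xi_t-y(\mu,s))\big]\phi_i(s)\,ds,$$
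and $P_t(\mu)$ is the same expression with $i=m$ and $\xi_t=0$. The arguments of $F$ lie in a compact set. This gives parts 1 and 3 of Assumption 1.

Near $\delta_k$, let $x_l:=\mu(l)/\mu(k)$. Then
$$y-\omega_k=\frac{\sum_{l\ne k}x_l(\omega_l-\omega_k)\phi_l/\phi_k}{1+\sum_{l\ne k}x_l\phi_l/\phi_k}.$$
Linearizing $F(\xi_t-y)$ in $(x_l)$ leaves an error bounded by a constant times $(\sum_{l\neq k}x_l\phi_l/\phi_k)^2$. By the moment condition, uniformly in $t$,
$$\hat P_t(\mu|j)-\hat P_t(\mu|i)=f(\xi_t-\omega_k)\sum_{l\ne k}x_l(K_{jl}-K_{il})+O(d^2),$$
where $K_{il}:=(\omega_l-\omega_k)\int(\phi_l/\phi_k)\phi_i$. The function $(\omega_l-\omega_k)\phi_l/\phi_k$ is strictly increasing in $s$, so $K_{il}$ is strictly increasing in $i$. This gives part 2 of Assumption 1 near point masses.

At any belief that is not a point mass, $y(\mu,\cdot)$ is strictly increasing, so the gaps in part 2 are positive. Continuity and compactness give part 2 away from point masses.

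The expansion also gives Assumption 2 for small $\sigma$, with $\beta_{klj}=(K_{jl}-K_{kl})/(K_{ll}-K_{kl})$. For other $\sigma$ it holds after decreasing $\eta$, because the ratio is bounded.

*Example 2.* In this paragraph, constants depend on the primitives of the example. Perceived beliefs form a martingale, so the assumption on $v$ makes the value of precision $\gamma$ comparable to the expected squared change in beliefs. By Bayes' rule, this is comparable to
$$\gamma^2\sum_i\mu(i)^2(\omega_i-\mathbb E_\mu\omega)^2\asymp\gamma^2d^2.$$
For the lower bound, note that the two most likely states each have probability at least $d/N$, and one of them is bounded away from the mean.

Choosing $\gamma$ to be a small multiple of $d^{2/(r-2)}$ yields a net gain of at least $cd^{2r/(r-2)}$. Every optimal $\gamma$ therefore satisfies $C\gamma^2d^2\ge\gamma^r+cd^{2r/(r-2)}$, and so $\gamma\asymp d^{2/(r-2)}$. Assumption 1 follows. The ratio in Assumption 2 is the constant $(\omega_j-\omega_k)/(\omega_l-\omega_k)$. □

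### B.2 Proof of Theorem 1

Let $x_i:=\mu(i)/\mu(m)$.

*Part 1.* Let $V:=\sum_{i\ne m}x_i^{1/2}$. By (2),
$$\mathbb E_tV_{t+1}\le V_t(1+CI|\xi|-cI^2)\le V_t\,e^{C\xi^2-cI^2}.$$
Thus, almost surely,
$$\log V_T\le C\,\Xi_T-c\,Q_T+O(1).\tag{3}$$
By Lemma 3, the right side is at most $C\,\Xi_T-c\log T+O(1)$. This tends to $-\infty$ if $c_0$ is small enough.

We record a consequence. Apply part 1 to the auxiliary law $P=\pi_k$, for which the true state is $k$ and the bias is zero. It shows that:

> **(Accessibility)** For each $k$, there is a signal sequence along which $\mu_t\to\delta_k$.

Every finite initial segment of this sequence has positive probability under the true law.

*Part 2.* Apply Lemma 4 to each $x_i$ with $y=T^\nu/N$. If $T$ is large and $\mu_T$ is close to $\delta_m$, then with conditional probability at least $1/2$, we have $x_{i,t}<(T/t)^\nu/N$ for all $i\ne m$ and $t\in[T,\tau]$. This forces $\tau=\infty$ and $\mu_t\to\delta_m$. Hence there are a neighborhood $\mathcal O$ of $\delta_m$ and a date $T_0$ such that
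$$\mathbb P_T[\mu_t\to\delta_m]\ge1/2\quad\text{whenever }T\ge T_0\text{ and }\mu_T\in\mathcal O.\tag{4}$$
Accessibility completes the proof.

*Part 3.* We may assume $b\le1/2$. Let $\varepsilon_t:=t^{-b}$ and $h_t:=\varepsilon_t^\lambda$. Choose $p\in(0,1)$ with $b(2+2p\lambda)>1$, and now let $V:=\sum_{i\ne m}x_i^p$. By (2), for some constant $C_1'$,
$$\mathbb E_t\Delta V\le-c'VI^2+C'V\varepsilon^2\,\mathbf 1\{I\le C_1'\varepsilon\}.$$
When $I\le C_1'\varepsilon$, we have $d\le C'h$, and there are two cases. Either $\mu(m)=1-d$ and $V\le C'h^p$, or $\mu(m)\le d$ and $h^pV\ge c_1'$ for a constant $c_1'>0$.

Let $\tau$ be the first $t\ge T$ with $h_t^pV_t\ge c_1'$. Before $\tau$, the drift of $h_t^pV_t$ is at most $C'\varepsilon_t^2h_t^{2p}$, which is summable. Accessibility and the maximal inequality give $\mathbb P[\tau=\infty]>0$ for large $T$.

At any large date before $\tau$ with $\mu_t(m)<1/2$, neither case can occur. So $I>C_1'\varepsilon$, and $\mathbb E_t\Delta V\le-c'\varepsilon^2$ because $V\ge1$. Since $\sum\varepsilon_t^2=\infty$ and $V\ge0$, it has probability zero that all dates from some point on are of this kind. Thus $\mu_t(m)\ge1/2$ infinitely often, almost surely on $\{\tau=\infty\}$. □

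## C Proofs for Section 5

### C.1 Proof of Proposition 1

Let $x:=\mu(k+1)/\mu(k)$, $u:=x^{-\alpha}$, and $B(\sigma):=B_{k,k+1}(\sigma)$. Throughout, $j$ ranges over the states other than $k$ and $k+1$. Define
$$x_j:=\frac{\mu(j)}{\mu(k)},\qquad \beta_j:=\beta_{k,k+1,j},\qquad Z_j:=\log x_j-\beta_j\log x.$$
By Assumption 1, $|\beta_j|\le C$. On $B(1/N)$, we have $\mu(k)\ge1/2$ and $I\asymp1/u$, so $|\Delta u|\asymp1$.

The function $g(\pi):=z_t\log\pi+(1-z_t)\log(1-\pi)$ satisfies $g''\le-1$. The error formula for linear interpolation gives
$$g(\pi_j)-g(\pi_k)-\frac{\pi_j-\pi_k}{\pi_{k+1}-\pi_k}\big(g(\pi_{k+1})-g(\pi_k)\big)\le-\tfrac12(\pi_j-\pi_k)(\pi_j-\pi_{k+1}).$$
Set $c_1:=\eta^2/2$. By Assumptions 1–2, for either signal and any $\mu_t\in B(\sigma)$,
$$\Delta Z_j\le-c_1I^2+\zeta_j\,\Delta\log x,\qquad|\zeta_j|\le\sigma/\eta,\tag{5}$$
where $\zeta_j$ does not depend on the current signal.

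Steps 1 and 2 construct a finite history that leads deep into the trap. Step 3 shows that beliefs then stay there with positive probability.

Fix a small $\sigma\le1/N$, depending only on $(N,\alpha,\eta)$ and specified in Step 2. Let $\bar\zeta:=\sigma/\eta$ and $\Lambda:=\log(1/\eta)>1$, and define
$$\ell:=\log\frac{x}{\eta^2\sigma},\qquad\Phi:=\sum_j\exp(Z_j+\bar\zeta\ell^2).$$
Note that $|\Delta\ell|\le\Lambda$, and that $|\ell|\le2\Lambda$ implies $x\le\sigma$.

**Step 1: Some finite history leads to $|\ell|\le\Lambda$ with $\Phi$ arbitrarily small.**

Consider the auxiliary law with $P=\pi_k$ if $\ell\ge0$ and $P=\pi_{k+1}$ otherwise. By Lemma 3, $Q_t\to\infty$ almost surely. By (2), $x_j^{1/2}e^{cQ}$ is a supermartingale for $j<k$, and $(x_j/x)^{1/2}e^{cQ}$ is one for $j>k+1$. So $x_j\to0$ in the first case and $x_j/x\to0$ in the second.

Likewise, $x^{1/2}e^{cQ}$ is a supermartingale while $\ell\ge0$, and $x^{-1/2}e^{cQ}$ is one while $\ell<0$. Hence $\ell$ cannot remain on one side of zero forever. It follows that $|\ell_t|\le\Lambda$ infinitely often, and $\Phi_t\to0$ along these dates.

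Fix such a date $T_1$ and history, with $\Phi_{T_1}$ so small that $|\ell|\le2\Lambda$ and $\Phi\le\Phi_{T_1}$ together imply $\mu\in B(\sigma)$.

**Step 2: For every large $T$, some history leads to**
$$c'\sqrt T\le u_T\le C'\sqrt T\quad\text{and}\quad Z_{j,T}\le-c'T\ \text{ for all }j.\tag{6}$$

We claim that at any belief in $B(\sigma)$ with $|\ell|\le2\Lambda$, some signal preserves $|\ell|\le2\Lambda$ and multiplies $\Phi$ by at most $e^{-c_1I^2/2}$. By (5) and $(\Delta\ell)^2\le CI^2$,
$$\Delta(Z_j+\bar\zeta\ell^2)\le(-c_1+C\bar\zeta)I^2+(\zeta_j+2\bar\zeta\ell)\Delta\ell.$$

- If $|\ell|>\Lambda$, choose the signal that moves $\ell$ toward zero. The last term is then nonpositive for every $j$.
- If $|\ell|\le\Lambda$, both signals preserve $|\ell|\le2\Lambda$. Average over them with $P=\pi_k$, and apply (2) with $p=\zeta_j+2\bar\zeta\ell$. The average of the next value of $\Phi$ is at most $\Phi\,e^{(-c_1+C\bar\zeta)I^2}$, so one of the signals attains this bound.

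The claim follows if $\sigma$ is small enough.

Choose such signals from date $T_1$ until date $T-\lfloor\sqrt T\rfloor$. The belief stays in $B(\sigma)$ and $I$ is bounded below, so at the end $Z_j\le-c'T$.

Then append $\lfloor\sqrt T\rfloor$ zeros. While the belief is in $B(\sigma)$, each zero raises $u$ by an amount in $[c,C]$. Thus $\log x$ falls monotonically, by at most $C'\log T$ in total. By (5), $Z_j$ rises by at most $C'\log T$. Since
$$\log(x_j/x)=Z_j+(\beta_j-1)\log x,\tag{7}$$
the belief remains in $B(\sigma)$ throughout when $T$ is large. This proves (6).

**Step 3: Staying in the trap.**

Return to the true law and condition on the history from Step 2, which has positive probability. Take $\nu$ from Lemma 4, applied with an exponent in $(b_1,b)$. Let $\tau$ be the first $t\ge T$ with $\mu_t\notin B(t^{-\nu})$. We show that, for large $T$, each of three events has probability at least $3/4$.

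*Event 1: $x_n<n^{-\nu}$ for all $n\in[T,\tau]$.* This follows from Lemma 4 with $y=1$, because $T^\nu x_T\le C'T^{\nu-\lambda/2}\to0$.

*Event 2: for all $j$ and $n\in[T,\tau]$,*
$$Z_{j,n}\le Z_{j,T}+\log(4N)-\frac{c_1}{2}(Q_n-Q_T)+C\sum_{t<n}t^{-\nu}\xi_t^2.\tag{8}$$
Before $\tau$, (5) holds with $|\zeta_j|\le t^{-\nu}/\eta$. By (2), for large $t$,
$$\mathbb E_te^{\Delta Z_j}\le e^{-c_1I^2}\big(1+Ct^{-\nu}(I|\xi|+I^2)\big)\le e^{-c_1I^2/2+Ct^{-\nu}\xi^2}.$$
Apply the maximal inequality to the corresponding exponential supermartingale for each $j$.

*Event 3: for all $n\in[T,\tau]$,*
$$Q_n-Q_T\ge cH_n-C\log n-o(T),\tag{9}$$
*where $o(T)$ is deterministic and does not depend on $n$.*

Apply (2) with $p=-\alpha$, using $uI\asymp1$ and $P-\pi_k=w_t\xi_t+(\pi_m-\pi_k)$. Before $\tau$, this gives
$$\mathbb E_t\Delta u\le-c_2\xi_t^++C_2\xi_t^-+CI.$$
Define $\varrho:=C_2/c_2$. Let $M_t$ be the martingale part of $u$, started at $M_T=0$ and stopped at $\tau$. Its increments are bounded by $C$. Since $u_t\ge0$, for $t\in[T,\tau]$ we obtain
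$$G_t^+\le C\Big(u_T+|G_T|+\sum_{T\le s<t}I_s+|M_t|\Big).$$
Divide by $t$, square, and sum over $T<t\le n$. Hardy's inequality, $\sum_t(t^{-1}\sum_{s\le t}a_s)^2\le4\sum_ta_t^2$, yields
$$H_n-H_T\le C\Big(\frac{(u_T+|G_T|)^2}{T}+Q_n-Q_T+A_n\Big),\qquad A_n:=\sum_{t=T}^n\frac{M_t^2}{t(t+1)}.$$
Because $\xi_t\to0$, both $G_T$ and $H_T$ are $o(T)$. In view of (6), it remains to bound $A_n$.

Summing the increments of $M_t^2/t\ge0$ gives
$$A_n\le J_n+C\log n,\qquad J_n:=\sum_{t=T}^n\frac{2M_t\,\Delta M_t}{t+1}.$$
By Hoeffding's lemma, $\exp(c(J_n-A_n/2))$ is a supermartingale for a sufficiently small $c$. With probability at least $3/4$, therefore, $J_n\le A_n/2+C$ for all $n$. Then $A_n\le C\log n$, which proves (9).

Now suppose all three events occur. This has probability at least $1/4$. By (1), the sum in (8) is $O(1+n^{1-2b-\nu/2})=o(H_n)$. For $n\in[T,\tau]$, we also have $1\le u_n\le C'n$, so $|\log x_n|\le\lambda\log n+C'$. Combining (6)–(9),
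$$\log(x_{j,n}/x_n)\le-c'T+o(T)-(c_3-o(1))H_n+C_3\log n,$$
where $c_3,C_3$ depend only on $(N,\alpha,\eta)$ and $o(1)$ vanishes as $n\to\infty$.

Set $C_0:=(C_3+\lambda)/c_3$. By (1), if $T$ is large, the right side is below $-\nu\log n$ for all $n\ge T$. Together with Event 1, this shows that $\mu_n\in B(n^{-\nu})$ for every finite $n\in[T,\tau]$. Hence $\tau=\infty$ and $\mu_n\to\delta_k$. □

### C.2 Proof of Theorem 2

Let $\varepsilon_t:=t^{-b}$. We consider only dates late enough that $c'\varepsilon_t\le\xi_t\le C'\varepsilon_t$.

When $b<1/2$, fix $\bar\nu\in(\lambda/2,(1-b)\lambda)$. For any nonnegative process $L$,
$$\mathbb E_t\Delta L\le-c'\varepsilon L^{1+\alpha}\quad\Longrightarrow\quad\mathbb E_t\Delta(t^{\bar\nu}L_t)\le C't^{\bar\nu-1-(1-b)\lambda},\tag{10}$$
and the last bound is summable. Indeed, the drift of $t^{\bar\nu}L_t$ is at most $t^{\bar\nu}L(C'/t-c'\varepsilon L^\alpha)$, which is positive only if $L\le C't^{-(1-b)\lambda}$.

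*Part 1.* We have $G_t\sim\kappa t^{1-b}/(1-b)$. So $H_T$ has order $T^{1-2b}$ if $b<1/2$, and $H_T\sim4\kappa^2\log T$ if $b=1/2$. Proposition 1 covers all interior $k>m$, with $\kappa_0:=\sqrt{C_0}/2$.

For $k=N$ and $b<1/2$, let $L:=\sum_{i<N}\mu(i)/\mu(N)$. By (2), $\mathbb E_t\Delta L\le LI(-c'\varepsilon+CI)$. While $t^{\bar\nu}L_t<1$, we have $I\asymp L^\alpha=o(\varepsilon)$, so (10) applies.

By accessibility, some history reaches $L\le1$. From then on, each signal 1 raises $L^{-\alpha}$ by at least $c$. For every large $T$, some history therefore has $L_T\le C'T^{-\lambda}$. Since $\bar\nu<\lambda$, the maximal inequality shows that with positive probability $t^{\bar\nu}L_t<1$ forever after.

*Part 2.* Now let
$$U:=\sum_{i>m}\frac{\mu(i)}{\mu(m)},\qquad L:=\sum_{i<m}\frac{\mu(i)}{\mu(m)}.$$
Suppose $\xi_t\ge0$ and $\mu_t(m)\ge1/2$, so that $I\asymp(U+L)^\alpha$. By Lemma 2, the factor multiplying $U$ lies in $[\eta,1/\eta]$, is within $CI$ of one, and has mean at least $1+c\xi I$. Hence $\mathbb E_t\Delta(U^{-\alpha})\le U^{-\alpha}(-c\xi I+CI^2)$. Together with (2), this gives
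$$\begin{gathered}\mathbb E_t\Delta U\ge c\xi U^{1+\alpha},\qquad\mathbb E_t\Delta L\le-c\xi L^{1+\alpha},\\ \mathbb E_t\Delta(U^{-\alpha})\le-c\xi+CU^\alpha+CL^{2\alpha}U^{-\alpha}.\end{gathered}\tag{11}$$
We also use the elementary bound
$$U^\alpha\le y+y^{-\lambda}U^{1+\alpha}\quad\text{for all }y>0.\tag{12}$$

Fix a large $T$, and let $\tau$ be the first $t\ge T$ with $\mu_t(m)<1/2$. It suffices to show that $\tau<\infty$ almost surely.

The stopped process $U$ is a bounded submartingale, so $\sum_t\varepsilon_tU_t^{1+\alpha}<\infty$ almost surely on $\{\tau=\infty\}$. On the same event, (10) gives $L_t=O(t^{-\bar\nu})$, so $\sum_tL_t^{2\alpha}<\infty$.

Let $W_t:=\varepsilon_t^{1+\lambda}U_t^{-\alpha}$. Use (11), and (12) with $y$ a small multiple of $\varepsilon_t$. Since $\varepsilon_t$ decreases, before $\tau$ we have
$$\mathbb E_tW_{t+1}\le(1+CL_t^{2\alpha})W_t+C'\varepsilon_tU_t^{1+\alpha}-c'\varepsilon_t^{2+\lambda}.$$
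If $\mathbb P[\tau=\infty]>0$, the Robbins–Siegmund theorem gives $\sum_t\varepsilon_t^{2+\lambda}<\infty$. This contradicts $b\le b_1$.

*Part 3.* Let $x:=\mu(2)/\mu(1)$, so that $I\asymp\min\{x,1/x\}^\alpha$. Let $h_t:=\varepsilon_t^\lambda$ and $y_t:=h_tx_t$. For a small $\sigma\in(0,1)$, define
$$\chi(y):=\int_y^\infty e^{-\sigma s^\alpha}ds,\qquad\psi(y):=ye^{-\sigma y^\alpha}.$$

Write $y_{t+1}=y_t(1+\rho)$. Then $1+\rho\in[c',C']$ and $\mathbb E_t\rho\ge c'\varepsilon I-C'/t$. By part 1 of Lemma 3, $|\rho|\le C'(I+1/t)\le C'I$. Since $Iy^\alpha\le C\varepsilon$, the quantity $s^\alpha$ varies by at most $C'$ between $s=y_t$ and $s=y_{t+1}$. On that interval, $y_t^2\chi''(s)\le C'\sigma y_t^\alpha\psi(y_t)$, with $C'$ independent of $\sigma$. Taylor's formula yields
$$\mathbb E_t\Delta\chi(y_t)\le\psi(y_t)\big(-c'\varepsilon I+C'/t+C'\sigma\varepsilon I\big).$$
Fixing $\sigma$ small enough, we obtain
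$$\mathbb E_t\Delta\chi(y_t)\le-c'\varepsilon I\psi(y)+\frac{C'\psi(y)}{t}\,\mathbf 1\{I\le C'/(t\varepsilon)\}.\tag{13}$$
Suppose the indicator equals one, and recall that $b<1/2$.

- If $x\ge1$, then $y^\alpha\ge c't^{1-2b}$. The last term of (13) is then bounded by a summable deterministic sequence $e_t$.
- If $x<1$, then $x\le h$ for large $t$. The last term is then at most $C'h^2/t=o(\varepsilon^2h^2)$.

Next let $W_t:=\varepsilon_th_t^2x_t^{-\alpha}$. By (2),
$$\mathbb E_t\Delta W\le\varepsilon h^2x^{-\alpha}I(-c'\varepsilon+CI).$$
Here $x^{-\alpha}I$ is bounded above, and it is bounded away from zero when $x<1$. Moreover, $I\ge c'\varepsilon$ implies $y\in[c'h^2,C']$, and so $\psi(y)\ge c'h^2$. Splitting according to whether $I$ exceeds a small multiple of $\varepsilon$, we get
$$\mathbb E_t\Delta W\le-c'\varepsilon^2h^2\,\mathbf 1\{x<1\}+C'\varepsilon I\psi(y).$$

For a large constant $K$ and all large $t$, the process $X_t:=W_t+K\chi(y_t)$ therefore satisfies
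$$\mathbb E_t\Delta X\le Ke_t-c'\big(\varepsilon^2h^2\,\mathbf 1\{x<1\}+\varepsilon I\psi(y)\big).$$
Fix an integer $M$. If $x\ge1$ and $y\le M$, then $I\ge c\varepsilon/M^\alpha$ and $\psi(y)\ge h^2e^{-\sigma M^\alpha}$. Thus, almost surely, $X_t$ converges and $\sum_t\varepsilon_t^2h_t^2\mathbf 1\{y_t\le M\}<\infty$ for every $M$.

Since $b\le b_2$, we have $\sum_t\varepsilon_t^2h_t^2=\infty$. So $y_t\to\infty$ along a subsequence, and $X_t\to0$ along that subsequence. It follows that $X_t\to0$. Hence $y_t\to\infty$ and $\mu_t\to\delta_2$. □

## D Proofs for Section 6

We first collect the properties of the survey error that we need.

**Lemma 5.** *Let $a\le1$. Almost surely, the following hold for both $(\xi_t)$ and $(-\xi_t)$.*

1. *$|\xi_t|\le t^{-a/2+o(1)}$ and $H_T\ge T^{1-a-o(1)}$.*
2. *If $a=1$, then $\Xi_T/\log T\to v_0/\kappa$ and $H_T/\log T\to g_0v_0/\kappa$, where $g_0>0$ depends only on $\varrho$.*
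3. *There is a constant $C'$ such that, for every $A\ge1$, infinitely many $T$ satisfy*
$$\sum_{t<T}|\xi_t|\le C'T^{1-a/2}\quad\text{and}\quad\xi_t\ge AT^{-a/2}\ \text{ for all }t\in[T,2T).$$

*Proof.* By Komlós, Major, and Tusnády (1976), the partial sums of centered i.i.d. variables with a finite fourth moment can be coupled with a Brownian motion of the same variance, with error $o(n^{1/4})$ almost surely. The projection in the definition of $\xi_t$ is eventually inactive. Brownian increments over intervals of bounded length near time $n$ are $O(\sqrt{\log n})$. After rescaling time by $\kappa$, we obtain, for real $s\to\infty$,
$$\xi_{\lfloor s\rfloor}=\sqrt{v_0/\kappa}\;s^{-a/2}\big(Y(\log s)+o(1)\big),\qquad Y(r):=e^{-ar/2}\,\mathsf B(e^{ar}),\tag{14}$$
where $\mathsf B$ is a standard Brownian motion.

The process $Y$ is a stationary, mixing Ornstein–Uhlenbeck process with unit variance. Its law is symmetric, so it suffices to consider $(\xi_t)$. By the Cameron–Martin theorem, adding a smooth, compactly supported function to $Y$ preserves null sets.

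Integrating (14) gives $G_{\lfloor s\rfloor}=\sqrt{v_0/\kappa}\,s^{1-a/2}(\Gamma(\log s)+o(1))$, where
$$\Gamma(r):=\int_{-\infty}^0e^{(1-a/2)r'}\,(Y^+-\varrho Y^-)(r+r')\,dr'.$$
This process is stationary, ergodic, and square-integrable. Adding a sufficiently large nonnegative bump to $Y$ makes $\Gamma(0)$ positive with positive probability. Hence $g_0:=\mathbb E[(\Gamma(0)^+)^2]>0$.

By the ergodic theorem, the time averages of $Y^2$ and $(\Gamma^+)^2$ converge to $1$ and $g_0$. The substitution $r=\log s$ gives part 2.

For any $\sigma\in(0,1)$, the average of $(\Gamma^+)^2$ over $[(1-\sigma)\log T,\log T]$ also converges to $g_0$. Keeping only the corresponding terms of $H_T$ gives $H_T\ge T^{(1-\sigma)(1-a)}$ for large $T$. Together with the law of the iterated logarithm, this proves part 1.

For part 3, choose $M$ such that, with positive probability,
$$\int_{-\infty}^0e^{(1-a/2)r}|Y(r)|\,dr\le M\quad\text{and}\quad|Y|\le M\text{ on }[0,\log2].$$
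Given an integer $A'$, add a smooth, compactly supported function that exceeds $A'+M$ on $[0,\log2]$ and whose absolute value has integral at most one over $(-\infty,0]$. This shows that, with positive probability, the displayed integral is at most $M+1$ and $Y\ge A'$ on $[0,\log2]$.

By mixing, the translate of this event by $n\log2$ occurs for infinitely many $n$. Apply (14) with $T=2^n$ and $A'$ large relative to $A$. □

### D.1 Proof of Theorem 3

We condition on a survey realization that satisfies the law of the iterated logarithm and, if $a\le1$, Lemma 5. Reversing the order of the states and swapping the two signals preserves Assumptions 1–2 and replaces $\xi$ by $-\xi$. We use this symmetry throughout.

**Large surveys.** If $a>1$, then $\sum_t\xi_t^2<\infty$. If $a=1$ and $\kappa>\bar\kappa:=v_0/c_0$, then $\lim\Xi_T/\log T<c_0$. In both cases, Theorem 1 gives successful learning for any $N$. This proves part 2(a), and part 1 for $a>1$.

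**Interior traps.** Suppose $2b_1<a<1$, or $a=1$ and $\kappa<\underline\kappa:=g_0v_0/C_0$. By Lemma 5, both $\xi$ and $-\xi$ satisfy (1) with $b=a/2$. Proposition 1 covers every interior $k\ne m$, and part 2 of Theorem 1 covers $k=m$. This proves part 2(b). Its conclusion is incompatible with that of 2(a), so $\underline\kappa\le\bar\kappa$.

In the remaining cases, we fix $A\ge1$, take a large date $T$ from part 3 of Lemma 5, and set $\varepsilon:=T^{-a/2}$. Since $\sqrt T\le T\varepsilon$, Lemma 3 gives
$$\mathbb E[1/I_T]\le C'T\varepsilon.\tag{15}$$
Here and below, constants do not depend on $A$ or $T$.

**Small surveys.** Let $a\le2b_1$ and $m=1$, with any $N\ge2$. Choose $T$ such that $\xi_t\ge A\varepsilon$ on $[T,2T)$. Let $\tau$ be the first $t\ge T$ with $\mu_t(1)<1/2$, capped at $2T$.

Use (11) with $L=0$, and (12) with $y$ a small multiple of $\varepsilon$. For a suitable $C$, the process $U^{-\alpha}-C\varepsilon^{-1-\lambda}U$ has drift at most $-cA\varepsilon$ before $\tau$. On $\{\tau>T\}$, we have $U_T^{-\alpha}\le C/I_T$ and $U_\tau\le1/\eta$. Optional stopping and (15) give
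$$cA\varepsilon T\,\mathbb P[\tau=2T]\le C'T\varepsilon+C\varepsilon^{-1-\lambda}\le C'T\varepsilon,$$
where the last step uses $\varepsilon^{-2-\lambda}\le T$.

Since $T$ can be arbitrarily large, the probability that $\mu_t(1)\ge1/2$ for all large $t$ is at most $C'/A$. Letting $A\to\infty$ proves part 2(c) and necessity in part 1.

**Two states.** Let $N=2$, $m=1$, and $2b_1<a\le1$. Write $x:=\mu(2)/\mu(1)$. We first show that $x_t\le1$ infinitely often, almost surely.

Choose $T$ such that $\xi_t\le-A\varepsilon$ on $[T,2T)$, and let $p:=\min\{\alpha,1\}$. On this interval, whenever $x_t>1$, (2) gives
$$\mathbb E_t\Delta(x^p)\le-cA\varepsilon\,x^{p-\alpha}.$$
Fix $M>1$. Let $\tau$ be the first $t\ge T$ with $x_t\le1$ or $x_t^\alpha>M^2T\varepsilon$, capped at $2T$. By (15), the event $x_T^\alpha>MT\varepsilon$ has probability at most $C'/M$.

Outside that event, the maximal inequality bounds the probability of an upward exit by $M^{-p/\alpha}$. Optional stopping gives
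$$cA\varepsilon\,(M^2T\varepsilon)^{p/\alpha-1}\,\mathbb E_T[\tau-T]\le(M^2T\varepsilon)^{p/\alpha},$$
so $\mathbb P_T[\tau=2T]\le CM^2/A$. Altogether,
$$\mathbb P\big[x_t>1\text{ for all }t\in[T,2T)\big]\le C'/M+M^{-p/\alpha}+CM^2/A.$$
This holds for arbitrarily large $T$. Letting first $A\to\infty$ and then $M\to\infty$ shows that $x_t\le1$ infinitely often, almost surely.

When $x\le1$, each zero raises $x^{-\alpha}$ by at least $c$. A bounded number of zeros therefore brings the belief into the neighborhood $\mathcal O$ in (4), which applies because $a/2>b_1$. Thus $\mathbb P_t[\mu_s\to\delta_1]$ exceeds a fixed positive constant infinitely often. By Lévy's zero-one law, $\mu_t\to\delta_1$ almost surely. This completes part 1. □

## References

Arieli, I., Y. Babichenko, S. Müller, F. Pourbabaee, and O. Tamuz (2023): "The Hazards and Benefits of Condescension in Social Learning," arXiv:2301.11237.

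Bohren, J. A., and D. N. Hauser (2021): "Learning with Heterogeneous Misspecified Models: Characterization and Robustness," *Econometrica*, 89(6), 3025–3077.

Dembo, A., R. Huang, and V. Sidoravicius (2014): "Walking within Growing Domains: Recurrence versus Transience," *Electronic Journal of Probability*, 19.

Frick, M., R. Iijima, and Y. Ishii (2020a): "Stability and Robustness in Misspecified Learning Models," Cowles Foundation Discussion Paper 2235.

——— (2020b): "Misinterpreting Others and the Fragility of Social Learning," *Econometrica*, 88(6), 2281–2328.

——— (2023): "Belief Convergence under Misspecified Learning: A Martingale Approach," *Review of Economic Studies*, 90(2), 781–814.

Jackson, M. O., S. Malladi, and D. McAdams (2026): "The Fragility of Social Learning with Noisy Messages," arXiv:2608.18283.

Kabanov, Yu. M., R. Sh. Liptser, and A. N. Shiryaev (1977): "On the Question of Absolute Continuity and Singularity of Probability Measures," *Mathematics of the USSR-Sbornik*, 33(2), 203–221.

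Kaji, T., M. Kandori, and Y. Yamamoto (2026): "Persistent Misperception with Correctly Specified Models, Part I: General Smooth Policy," arXiv:2611.39026.

Komlós, J., P. Major, and G. Tusnády (1976): "An Approximation of Partial Sums of Independent RV's, and the Sample DF. II," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 34, 33–58.

Lai, T. L., and H. Robbins (1982): "Iterated Least Squares in Multiperiod Control," *Advances in Applied Mathematics*, 3(1), 50–73.

Menshikov, M., and S. Volkov (2008): "Urn-Related Random Walk with Drift $\rho x^\alpha/t^\beta$," *Electronic Journal of Probability*, 13, 944–960.

Robbins, H., and D. Siegmund (1971): "A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications," in *Optimizing Methods in Statistics*, ed. by J. S. Rustagi, Academic Press, 233–257.

Vives, X. (1993): "How Fast Do Rational Agents Learn?," *Review of Economic Studies*, 60(2), 329–347.
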